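# Pedigree Likelihoods Are Hard to Approximate on Typical Data Exactly When Logspace One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Mendelian inheritance at a single two-allele marker can encode any local Boolean function: the genotypes of the last generation reveal its output and almost nothing else. Consequently, pedigree likelihoods are hard to approximate on data generated by the genetic model itself if and only if there are one-way functions computable in logarithmic space, in the non-uniform sense. In that case every efficient lower bound, variational or otherwise, misses the log-likelihood of certain $N$-person pedigrees by $N^{1-\gamma}$, for any fixed $\gamma>0$. Moreover, linkage can have an overwhelming LOD score and yet be invisible to every efficient test. Under an exponential hardness assumption the gap is $\Omega(N)$ for all procedures of size $2^{o(N)}$, even with a bounded number of generations.

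## 1. Introduction

Genetic linkage analysis locates disease genes by computing the probability $P(y)$ of observations $y$ on a pedigree. The algorithm of Elston & Stewart (1971) is exponential in the number of loci, and that of Lander & Green (1987) is exponential in the number of persons. Bayesian network methods combine their strengths (Fishelson & Geiger, 2002), but large pedigrees with many loops remain out of reach even for two loci.

Variational methods replace the likelihood by the bound

$$\log P(y)\ \ge\ \sum_x Q(x)\log\frac{P(x,y)}{Q(x)},$$

where $Q$ is a tractable distribution on the hidden variables. Geiger, Meek & Wexler (2006), building on Wiegerinck (2000), adapted this approach to the deterministic constraints of inheritance. In two-point analysis of a large pedigree, their bound was far below the true value. Their work leaves open whether a richer family of distributions, a better optimizer, or some other efficient method could close the gap.

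The known hardness results do not settle this. Piccolboni & Gusfield (2003) proved that pedigree likelihoods are NP-hard to compute. Aceto et al. (2004) proved that deciding whether $P(y)>0$ is NP-complete for three alleles, although it is polynomial for two. These reductions choose the observations, whereas a geneticist's observations are produced by inheritance. An algorithm could fail on all the constructed instances and still succeed, for every pedigree, on almost all data that the pedigree generates.

We determine when such procedures exist. We make three contributions.

First, we construct pedigrees whose randomly generated marker data encode a prescribed function of random bits (Theorem 1). The pedigrees are monogamous, have at most four children per couple, and contain no marriages between close relatives.

Second, we bound the accuracy of all efficient lower bounds on the likelihood. If logspace one-way functions exist, the gap on typical data can be $N^{1-\gamma}$ (Theorem 2). If exponentially secure local generators exist, it can be $\Omega(N)$ for every procedure of subexponential size (Theorem 3). The latter result is optimal up to constant factors, both in the gap and in the exponent of the size.

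Third, we show that logspace one-way functions also rule out two-sided estimates of the likelihood, and even the detection of linkage (Theorems 4 and 5). The assumption is necessary. Without it, every linkage model has an efficient lower bound that is nearly exact on nearly all of its data (Theorem 6).

To our knowledge these are the first hardness results for pedigree likelihoods on data drawn from the model. Several ideas are borrowed. Theorem 1 gives a randomized encoding in the spirit of Ishai & Kushilevitz (2000) and Applebaum, Ishai & Kushilevitz (2006). Cancelling unwanted terms of a signed sum goes back to Valiant (1979). Gupta et al. (2024) derived the hardness of posterior sampling for diffusion models from one-way functions, and they also store bits in the residues of a wide distribution. Theorem 6 adapts an argument of Impagliazzo & Levin (1990). The difficulty particular to pedigrees is that a reduction chooses neither the evidence nor the probability tables. Its only operation is to copy one of two alleles at random.

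## 2. Background

In a *linkage model*, each person of a pedigree has a paternal and a maternal gene at each locus. Founder genes carry independent alleles with given frequencies. Every other gene copies one of the two genes of the corresponding parent, as specified by a binary *selector*. The selector of a meiosis is uniform at the first locus, and it flips between consecutive loci with probability equal to their recombination fraction. Different meioses are independent. Following selectors backwards from a gene traces its *lineage*.

Each observation is drawn independently from a table, given one person's alleles at one locus. All parameters are finite binary fractions. We write $Y$ for data drawn from the model and $P$ for its distribution. A *one-marker pedigree* has one locus, with alleles $0$ and $1$, and its observations are unordered genotypes. Allele $1$ has frequency $p$.

Throughout, $p\in(0,1)$ and an integer $h\ge1$ are arbitrary but fixed, and constants may depend on them. The number of persons is $N$. Logarithms are to base two unless indicated.

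**Definition:** A pedigree is *regular* if it has discrete generations and satisfies the following conditions.

- Everyone outside the last generation has one spouse and at most four children.
- Spouses have no common ancestor in the $h$ preceding generations.
- The observed persons are exactly those of the last generation.

A *procedure* is a randomized Boolean circuit that takes the data as input. Numbers are output in binary floating point. The circuit may depend arbitrarily on the model, so the cost of choosing clusters, elimination orders or proposal distributions in advance is not charged.

**Definition:** A procedure with output $L(y)\ge0$ is *sound* if $E[L(y)]\le P(y)$ for every $y$, where the expectation is over its coins.

Every variational lower bound on $P(y)$ is sound. So is every unbiased importance sampler, such as sequential imputation (Irwin, Cox & Kong, 1994).

A function is *$k$-local* if each output bit reads at most $k$ input bits. We treat $k$ as a constant. Asymptotic statements below are taken along an infinite set of lengths.

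**Assumption 1.** For infinitely many $n$ there are functions $f_n$ on $\{0,1\}^n$, computable in logarithmic space with polynomial advice, such that every polynomial-size circuit family finds a preimage of $f_n(X)$, for uniform $X$, with probability $n^{-\omega(1)}$.

This follows, for example, from the hardness of factoring for circuits. We use two known facts.

**Fact 1.** *Under Assumption 1 there are a constant $k$ and, for infinitely many $n$, $k$-local functions $G_n:\{0,1\}^n\to\{0,1\}^{n+1}$ such that polynomial-size circuits distinguish $G_n(X)$ from a uniform string with advantage $n^{-\omega(1)}$.*

Applebaum et al. (2006) convert logspace one-way functions and pseudorandom generators into local ones. Haitner, Reingold & Vadhan (2013) construct a generator in $NC^1$ from a one-way function in $NC^1$. These reductions work length by length. By the usual hybrid argument, polynomially many independent copies of $G_n$ are also pseudorandom.

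**Fact 2.** *If Assumption 1 fails, every family $f_n$ computable in logarithmic space with polynomial advice can be inverted with probability at least $1-1/n$ by polynomial-size circuits.*

Otherwise the required size is superpolynomial on some infinite set of lengths. There, the direct product of Yao (1982) gives a one-way function, which is still computable in logarithmic space.

Only Theorem 3 uses the next assumption. Applebaum (2017) derives such generators from exponentially hard, local, almost regular one-way functions.

**Assumption 2.** There are constants $k$ and $\alpha,\delta>0$ and, for infinitely many $n$, $k$-local functions from $n$ to $\lceil(1+\alpha)n\rceil$ bits whose output no circuit of size $2^{\delta n}$ distinguishes from uniform with advantage above $2^{-\delta n}$.

Finally, let $TV$ denote total variation distance and let $\rho(V,W)=\sum_y\sqrt{V(y)W(y)}$. The affinity $\rho$ is multiplicative over products and satisfies $1-TV\le\rho\le\sqrt{1-TV^2}$. A distribution *dominates* $(1-\varepsilon)W$ if it is pointwise at least as large. It is then a mixture that gives weight $1-\varepsilon$ to $W$ and weight $\varepsilon$ to a residual distribution.

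## 3. Encoding a Function in a Pedigree

We first introduce an idealized model of inheritance, and then give an algorithm that realizes it by a regular pedigree.

**Definition:** A *copying network* consists of binary nodes in a bounded number of layers. The first layer contains the *sources*, which independently equal $1$ with probability $p$. Each *copy node* has a list of nodes from earlier layers, whose length is a power of two and which may contain repetitions. It takes the value of an independently and uniformly chosen entry. The nodes of the last layer are *observed*. The *size* of the network is the number of nodes plus the total length of the lists.

An observed node with value $z$ gives a *reading*, which equals $1$ with probability $\varphi_z$, for fixed $\varphi_0\ne\varphi_1$. For a marker, $\varphi_z=z$. For a disease locus these numbers will be penetrances.

A copying network has neither negation nor constants, and it cannot reject an outcome. We obtain the effect of rejection by making a parity unbiased.

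**Example 1** *Suppose that $c_1=0$ and $c_2=1$, and take two copy nodes with lists $(u,u',c_1,c_1)$ and $(u,u',c_2,c_2)$. If $u=u'$, one node is constant and the other is a fair coin, so their parity is uniform. If $u\ne u'$, their parity is odd with probability $5/8$. Thus only outcomes in which $u'$ is the negation of $u$ contribute to the bias.*

To realize a network we use clans. A *clan* consists of $2^h$ couples of one generation, indexed by $a\in\{0,1\}^h$. A clan of generation $t\ge1$ has two parent clans, which may coincide. The husband of couple $a$ is a son of couple $a$ of the first parent clan. His wife is a daughter of the couple of the second parent clan whose index is $a$ with coordinate $t \bmod h$ flipped. A *successor* of a clan has that clan in both parental roles.

The mating rule is of the maximum-avoidance type of Wright (1921). The scheme in Figure 1 follows the breeding of multi-parent inbred lines (Churchill et al., 2004).

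> **Algorithm BREED**
>
> **Input:** A copying network and integers $\tau\ge h+2$ and $e\ge0$.
> **Output:** A pedigree.
>
> For each node $v$, in order of layers:
>
> **Step 1 (Mixing).** If $v$ is a source, create a clan of founders. If $v$ has a list of length $2^d$, create a *funnel*: a complete binary tree of clans of depth $2+e+d$, consisting of a root, its two parent clans, their parent clans, and so on. Address the leaves by their paths from the root. A leaf whose last $d$ address bits spell $j$ is an unused outlet of the $j$th entry of the list.
>
> **Step 2 (Isolation).** Append a chain of $\tau$ successors to the founder clan or the root.
>
> **Step 3 (Branching).** If $v$ is observed, give one couple of the last clan a single child, and observe this child. Otherwise, grow a balanced binary tree of successors with one leaf, called an *outlet*, for each later use of $v$.
>
> Extend outlets by chains of successors so that all funnel roots of a layer lie in one generation.

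Figure 1: Algorithm BREED

## 4. Proof of the Encoding Theorem

The proof uses four lemmas. Lemma 1 places the value of a function in the bias of a parity. Lemma 2 reveals a parity while concealing its summands. Lemma 3 combines them into a nearly noiseless channel, and Lemma 4 shows that BREED realizes the network. Theorem 1 assembles these parts and keeps track of where failures occur.

Write $\chi_v=(-1)^v$. Call a Boolean function *even* if complementing all of its inputs leaves it unchanged.

**Lemma 1** *Let $g$ be an even function computed by a circuit of NOT gates and binary AND gates, with $s$ inputs and AND gates in total. Given nodes $x$ for its inputs and further nodes $c_1,\dots,c_t$, one can add $2s+2$ sources and an even number $D=O(s+t)$ of copy nodes $v_1,\dots,v_D$, with lists of length at most eight, such that*

$$E\Big[\prod_{j=1}^D\chi_{v_j}\ \Big|\ x,c\Big]=\beta\,(-1)^{g(x)} \tag{1}$$

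*for every $x$ and every non-constant $c$. Here $\beta\ge2^{-O(s+t)}$ depends on neither $x$ nor $c$.*

**Proof.** All lists will consist of given nodes and new sources. Conditionally on those, the copy nodes are independent, and each contributes to the product the average of $\chi$ over its list.

Add sources $u,u'$. For each $j\le t$, add two copy nodes with list $(u,u',c_j,c_j)$. Together they contribute

$$\prod_{j=1}^t\Big(\frac{\chi_u+\chi_{u'}+2\chi_{c_j}}4\Big)^2=4^{-t}\,\mathbf 1[u\ne u'],$$

because when $u=u'$ some $c_j$ differs from both. We may therefore assume $u\ne u'$.

For nodes $a_1,a_2,a_3$, not necessarily distinct, let $\mathrm{NAE}(a_1,a_2,a_3)$ be the constraint that they are not all equal. To *impose* it, add two copy nodes with list $(a_1,a_2,a_3,u,u,u,u,u')$ and two with list $(a_1,a_2,a_3,u',u',u',u',u)$. With $A=\chi_{a_1}+\chi_{a_2}+\chi_{a_3}\in\{\pm1,\pm3\}$, they contribute

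$$\Big(\frac{(A+3\chi_u)(A-3\chi_u)}{64}\Big)^2=\frac1{64}\,\mathbf 1[\mathrm{NAE}(a_1,a_2,a_3)].$$

For each input and each AND gate, add sources $w,w'$ and impose $\mathrm{NAE}(w,w,w')$, which says that $w'\ne w$. Node $w$ represents the corresponding wire and $w'$ represents its negation. The constants $0$ and $1$ are represented by $u$ and $u'$.

For input $j$, also impose $\mathrm{NAE}(x_j,x_j,w')$, which forces $w=x_j$. For an AND gate whose arguments are represented by $a_1,a_2$, impose

$$\mathrm{NAE}(a_1,a_2,w'),\qquad \mathrm{NAE}(a_1,u,w'),\qquad \mathrm{NAE}(a_2,u,w').$$

These hold exactly when $w$ is the majority of $a_1,a_2,u$, that is, when $w\oplus u=(a_1\oplus u)\wedge(a_2\oplus u)$.

For each value of $u$, exactly one assignment to the new sources satisfies all constraints. In it, the node representing a wire equals $u$ plus, modulo two, the value of that wire on the input $(x_j\oplus u)_j$. Since $g$ is even, the node $o$ representing the output equals $u\oplus g(x)$. Add two last copy nodes with lists $(o)$ and $(u)$. They contribute $(-1)^{g(x)}$.

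Both surviving assignments have probability $(p(1-p))^{s+1}$, since each pair of new sources contains one $0$ and one $1$. If $C\le4s$ constraints were imposed, Eq. 1 holds with $\beta=2(p(1-p))^{s+1}4^{-t}64^{-C}$. □

The individual nodes $v_j$ carry much more information about $x$ than their parity does. The next lemma hides that information.

**Lemma 2** *Let $v_1,\dots,v_D$ be nodes, and let $D+2K=2^d$ with $K\ge D$. One can add $K$ sources and $O(4^d)$ observed nodes, with lists of length $2^d$, so that the following holds. There are distributions $V_0,V_1$ with $TV(V_0,V_1)\ge1/2$ such that, given any values of the $v_j$ with parity $z$, the distribution of the readings dominates $(1-O(D/\sqrt K))V_z$.*

**Proof.** Give every observed node the list containing each $v_j$ once and each new source twice. The number of ones in this list is $2J+z$, where $J$ is $\lfloor\frac12\sum_j v_j\rfloor$ plus a $\mathrm{Binomial}(K,p)$ variable. Given $J$ and $z$, the readings are independent with mean

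$$\varphi_0+(\varphi_1-\varphi_0)(2J+z)2^{-d}. \tag{2}$$

Let $b$ be the binomial mass function and put $\nu(j)=\min\{b(j),b(j-D)\}$. Since $b$ is unimodal, $\Pr(J=j)\ge\nu(j)$ for all values of $v_1,\dots,v_D$. Unimodality also shows that shifting $b$ by one moves it by $\max_j b(j)=O(K^{-1/2})$ in total variation. Hence $\nu$ has total mass $1-O(D/\sqrt K)$.

Define $V_z$ by drawing $J$ proportionally to $\nu$ and then drawing readings according to Eq. 2. This gives the domination. By Chebyshev's inequality, the average of $O(4^d)$ readings identifies $2J+z$, and therefore $z$, with probability at least $3/4$. Thus $TV(V_0,V_1)\ge1/2$. □

**Lemma 3** *Let $0<\varepsilon<1/2$, and let $g$ be as in Lemma 1 with $s=O(\log(1/\varepsilon))$. One can attach to the nodes $x$ a network of size $\varepsilon^{-O(1)}$, called a block, whose readings have, given $x$, a distribution dominating $(1-\varepsilon)W_{g(x)}$. The distributions $W_0,W_1$ satisfy $\rho(W_0,W_1)\le\varepsilon$, and their probabilities are ratios of integers with $\varepsilon^{-O(1)}$ digits.*

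**Proof.** Add $t=O(\log(1/\varepsilon))$ sources $c$, with $p^t+(1-p)^t\le\varepsilon/2$. Then $\beta\ge\varepsilon^{O(1)}$. Apply Lemma 1 independently $\ell=\lceil8\beta^{-2}\ln(1/\varepsilon)\rceil$ times to the same $x$ and $c$. Apply Lemma 2 to each repetition, with $K=\varepsilon^{-O(1)}$ large enough that its loss is at most $\varepsilon/(2\ell)$.

Given $x$ and a non-constant $c$, the repetitions are independent. By Eq. 1, the distribution of each dominates $(1-\varepsilon/(2\ell))V'_{g(x)}$, where

$$V'_z=\tfrac{1+\beta}2V_z+\tfrac{1-\beta}2V_{1-z}.$$

Let $W_z$ be the product of $\ell$ copies of $V'_z$. Averaging over $c$ gives the domination. Since $TV(V'_0,V'_1)\ge\beta/2$, we have $\rho(W_0,W_1)\le(1-\beta^2/4)^{\ell/2}\le\varepsilon$. The bound on digits follows from the explicit formulas for $\beta$, $\nu$ and $V_z$. □

By taking $t,\ell,K$ and the number of readings large enough, one block can serve two given choices of $(p,\varphi_0,\varphi_1)$, with a separate pair $W_0,W_1$ for each.

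We now turn to BREED. For each node, designate one gene of its last isolated clan. The lineage of this gene reaches the founder clan or the funnel root at an *entry gene*. The *value* of a source is the allele of its entry gene. The *value* of a copy node is the value of the node at whose outlet the lineage arrives. A node is *settled* if the lineages of all genes of its last isolated clan reach the same entry gene. This event depends only on selectors created in Step 2, which we call *isolation selectors*.

**Lemma 4** *Suppose that all lists have length at most $F$ and that each node occurs at most $F$ times in lists. Put $\kappa=2^{-(h+2)2^{h+2}}$.*

1. *BREED produces a regular pedigree with $T=O(\tau+e+\log F)$ generations, whose size is $O(2^eT)$ times that of the network.*
2. *Given the isolation selectors, the values are distributed as in the network.*
3. *Each node is unsettled with probability at most $(1-\kappa)^{\lfloor\tau/(h+2)\rfloor}$.*
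4. *If an observed node and all nodes from which it can copy, directly or indirectly, are settled, then its observed child is homozygous for its value.*

**Proof.** The size bounds follow from Figure 1. A clan fills at most four parental roles, and each role requires one child per couple. For a couple of generation $t$, the indices of the husband's and the wife's parents differ in coordinate $t\bmod h$. This coordinate does not change in the next $h-1$ backward steps, so the spouses have no common ancestor within $h$ generations. This proves part 1.

A lineage moves to the first or the second parent clan according as it is currently in a husband or a wife. Its first two moves are determined by the starting gene. Each later move is determined by the selector met two generations earlier. Thus the last $d$ address bits in a funnel are uniform, whatever the entry gene. Different nodes use disjoint funnel selectors and founder genes, which proves part 2.

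Consider $h+2$ consecutive generations of isolation, and fix a target gene in the clan just before them. Every gene of the youngest clan has a possible lineage to the target. Indeed, $h$ selectors control the $h$ coordinates of the couple's index, and two more choose a gene within the couple. For each gene of these generations that has a possible lineage to the target, prescribe a selector pointing along one. There are $(h+2)2^{h+2}$ genes in these generations, so all prescriptions hold with probability at least $\kappa$. In that case all lineages merge. Disjoint windows of generations are independent, which proves part 3.

Part 4 follows by induction on layers: all genes of the last isolated clan of each node involved, and hence of its outlets, carry its value. □

**Theorem 1 (Encoding)** *Let $f:\{0,1\}^n\to\{0,1\}^m$ be $k$-local, with each input read by at most $\Delta$ outputs, and let $0<\varepsilon<1/2$. There is a regular one-marker pedigree with $O(\log(\Delta/\varepsilon))$ generations and $m\le N\le m\,\varepsilon^{-O(1)}\log(2\Delta)$ persons, whose data split as $Y=(Y_1,\dots,Y_m)$, with the following property.*

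*The data can be coupled with a uniform $X\in\{0,1\}^n$ and a set $B\subseteq\{1,\dots,m\}$, independent of $X$, such that $\Pr(i\in B)\le\varepsilon$ for every $i$ and*

$$\Pr(Y=y\mid X=x,B=b)=\Psi_{b,x}(y_b)\prod_{i\notin b}W^i_{f_i(x)}(y_i). \tag{3}$$

*Each pair $W^i_0,W^i_1$ has affinity at most $\varepsilon$ and rational probabilities with $\varepsilon^{-O(1)}$ digits. The distribution $\Psi_{b,x}$ depends on $x$ only through the inputs read by outputs in $b$.*

**Proof.** Let $\varepsilon'=\varepsilon/(2k+2)$. Represent each input that is read by the parity of $r$ sources, where $r=O(\log(1/\varepsilon))$ is positive and even, and $|1-2p|^r\le\varepsilon'$. This parity takes each value with probability at least $(1-\varepsilon')/2$. Each $f_i$ becomes an even function of at most $kr$ sources, with circuit size $O(r)$. Attach its block from Lemma 3, with error $\varepsilon'$.

Call a block settled if its nodes and the sources it reads are all settled. Apply BREED with $e=0$ and $\tau=O(\log(1/\varepsilon))$, so that each block is settled with probability at least $1-\varepsilon/2$. Lemma 4 gives the stated size and depth. Let $Y_i$ be the genotypes of the observed children of block $i$, identifying homozygous genotypes with bits.

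Let $\xi$ denote all isolation selectors. Let $\omega_j$ denote the founder alleles and branching selectors of the sources of input $j$. Given $\xi$, the $\omega_j$ are independent. Given $\xi$ and all $\omega_j$, the $Y_i$ are independent, and the distribution of $Y_i$ involves only the $\omega_j$ of inputs that $f_i$ reads. If block $i$ is settled, Lemmas 3 and 4 show that this distribution dominates $(1-\varepsilon')W^i_z$, where $z$ is $f_i$ applied to the parities.

We may therefore generate $Y$ in three stages.

1. Independently draw $\xi$, a uniform $X$, and one coin for each input and each block. Each coin fails with probability $\varepsilon'$.
2. If the coin of input $j$ succeeds, draw $\omega_j$ conditionally on $\xi$ and on its parity being $X_j$. Otherwise draw it from the residual distribution.
3. If block $i$ is settled, draw $Y_i$ from $W^i_z$ or from the residual distribution, according as its coin succeeds or fails. If it is unsettled, use its actual conditional distribution.

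Put $i$ in $B$ if block $i$ is unsettled, if its coin fails, or if the coin of one of its inputs fails. Then $B$ is a function of $\xi$ and the coins, and $\Pr(i\in B)\le\varepsilon/2+(k+1)\varepsilon'=\varepsilon$.

Given $\xi$, the coins and $X$, the blocks outside $B$ are drawn independently from $W^i_{f_i(X)}$, regardless of the $\omega_j$. The remaining blocks involve only the coordinates of $X$ that they read. Averaging over $\xi$ and the coins, subject to $B=b$, gives Eq. 3. □

## 5. The Gap of Efficient Lower Bounds

We apply Theorem 1 to a pseudorandom generator. Its outputs are far more probable than typical strings, but a sound procedure that reported this would distinguish the two. To obtain a gap close to $N$ we must tolerate many failed blocks. We do so by comparing both $P$ and $L$ with a reference distribution that treats those blocks exactly.

For a fixed set $b$, let $P_b$ be the marginal distribution of $Y_b$, and define

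$$\overline W^i=\tfrac12(W^i_0+W^i_1),\qquad \Gamma_b(y)=P_b(y_b)\prod_{i\notin b}\overline W^i(y_i).$$

The next two lemmas apply to any triple $(X,B,Y)$ satisfying Eq. 3, with $X$ uniform and independent of $B$, and with $P$ the distribution of $Y$.

**Lemma 5** *Let $\mathcal B$ be a family of at most $2^\lambda$ sets, each of size at most $\lambda$, and suppose that $\varepsilon m\le\lambda/4$. Then*

$$\Pr\big(B\in\mathcal B\ \text{ and }\ P(Y)<2^{m-n-5\lambda}\,\Gamma_B(Y)\big)\le2^{1-\lambda/2}.$$

**Proof.** By Eq. 3, for all $b,x,y$,

$$P(y)\ge\Pr(B=b,X=x,Y_b=y_b)\prod_{i\notin b}W^i_{f_i(x)}(y_i). \tag{4}$$

Consider the triples $(b,x,y_b)$ with $b\in\mathcal B$ for which the first factor is below $2^{-n-2\lambda}P_b(y_b)$. Summing this bound shows that their total probability is at most $2^{-\lambda}$.

For the second factor, note that $\rho(W^i_z,\overline W^i)\le(1+\varepsilon)/\sqrt2$. Put $Z=\prod_{i\notin B}W^i_{f_i(X)}(Y_i)/\overline W^i(Y_i)$. Given $X$ and $B$, Markov's inequality for $Z^{-1/2}$ gives

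$$\Pr\big(Z<2^{m-|B|-2\lambda}\big)\le2^{-\lambda}(1+\varepsilon)^m\le2^{-\lambda/2}.$$

If $B\in\mathcal B$ and neither exceptional event occurs, Eq. 4 gives $P(Y)\ge2^{m-n-5\lambda}\Gamma_B(Y)$. □

Given a procedure $L$ and a pair $(b,y_b)$ of positive probability, define a test on strings $z\in\{0,1\}^m$. It completes $y_b$ by drawing $y_i$ from $W^i_{z_i}$ for each $i\notin b$, and accepts if $L(y)>2^\lambda\Gamma_b(y)$.

**Lemma 6** *If $L$ is sound, the test accepts a uniform string with probability at most $2^{-\lambda}$. Given $B=b$ and $Y_b=y_b$, the probability that $L(Y)>2^\lambda\Gamma_B(Y)$ equals the probability that the test accepts $f(X)$. Under this conditioning, the inputs not read by outputs in $b$ are uniform and independent of the other inputs.*

**Proof.** For uniform $z$, the missing blocks have distribution $\prod_{i\notin b}\overline W^i$. Hence $E[L(y)/\Gamma_b(y)]$ is at most the sum of $P(y)/P_b(y_b)$ over all completions of $y_b$, which is $1$. Markov's inequality gives the first claim. The other two follow from Eq. 3, since the conditional distribution of $X$ is proportional to $\Psi_{b,x}(y_b)$. □

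For the pedigrees of Theorem 1, the test is a mixture of circuits of size polynomial in $N$, $1/\varepsilon$ and the size of $L$. To see this, draw in advance one sample from each $W^i_0$ and each $W^i_1$. Wire in these samples, their $\overline W^i$ probabilities, and $P_b(y_b)$, which has $O(N)$ digits. Bit $z_i$ then selects a sample. A mixture distinguishes no better than its best member, so the security of a generator applies to the test, uniformly in $(b,y_b)$.

**Theorem 2** *Under Assumption 1, for every $\gamma\in(0,1)$ there is an infinite sequence of regular one-marker pedigrees on which every sound procedure of polynomial size satisfies*

$$\log P(Y)-\log L(Y)\ge N^{1-\gamma}$$

*with probability $1-o(1)$.*

**Proof.** Let $f$ consist of $R$ independent copies of $G_n$, so that it has $R$ more outputs than inputs. Apply Theorem 1 with $\varepsilon=(n+1)^{-3}$ and $\Delta=n+1$. Then $N\le Rn^C$ for a constant $C$ independent of $R$. Choose $R=n^{\lceil2C/\gamma\rceil}$, so that $N^{1-\gamma}\le R/2$ for large $n$.

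Enlarge $B$ to include all outputs of every copy that it meets. Eq. 3 remains valid, because the additional factors can be absorbed into $\Psi$. Put $\lambda=R/12$, and let $\mathcal B$ consist of the unions of at most $\lambda/(n+1)$ copies. The hypotheses of Lemma 5 hold for large $n$. The expected number of copies in $B$ is at most $R/(n+1)^2$, so $\Pr(B\notin\mathcal B)\le12/(n+1)$. Thus $P(Y)\ge2^{R-5\lambda}\Gamma_B(Y)$ with probability $1-o(1)$.

Given $B$ and $Y_B$, the seeds of the copies outside $B$ are uniform, and the test ignores the other copies. Lemma 6 and Fact 1 therefore give $L(Y)\le2^\lambda\Gamma_B(Y)$ with probability $1-o(1)$. The gap is then at least $R-6\lambda=R/2$. □

**Theorem 3** *Under Assumption 2, for every $\eta\in(0,1)$ there are a constant $c>0$ and an infinite sequence of regular one-marker pedigrees, with a bounded number of generations, on which every sound procedure of size at most $2^{cN}$ satisfies*

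$$\log P(Y)-\log L(Y)\ge cN$$

*with probability at least $1-\eta$.*

**Proof.** Let $G$ be the generator, $m$ its output length, and $\lambda=(m-n)/12$. Choose a constant $\zeta>0$ so small that, for large $n$, at most $2^\lambda$ sets of outputs have size at most $\zeta m$, and

$$4k\zeta m\le\min\{\lambda,\delta n\}.$$

At most $k\zeta m$ inputs are read by more than $1/\zeta$ outputs. Let $x^\circ$ be $x$ with these inputs set to zero, and put $f(x)=G(x^\circ)$. Apply Theorem 1 with $\Delta=\lceil1/\zeta\rceil$ and $\varepsilon=\eta\zeta/2$. Both are constants, so the number of generations is bounded and $N=\Theta(n)$.

Let $\mathcal B$ consist of the sets of size at most $\zeta m$. Markov's inequality gives $\Pr(B\notin\mathcal B)\le\eta/2$, and Lemma 5 applies.

Condition on $B\in\mathcal B$ and on $Y_B$. By Lemma 6, at least $n-2k\zeta m$ coordinates of $X^\circ$ are jointly uniform. Each value of $X^\circ$ therefore has at most $2^{2k\zeta m}$ times its uniform probability. If $c$ is small enough, the test has size at most $2^{\delta n}$. It then accepts $G(X^\circ)$ with probability at most

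$$2^{2k\zeta m}\big(2^{-\lambda}+2^{-\delta n}\big)=o(1).$$

Hence the gap is at least $m-n-6\lambda\ge\alpha n/2$ with probability at least $1-\eta/2-o(1)$. Decreasing $c$ and discarding small $n$ completes the proof. □

Both orders in Theorem 3 are best possible. Enumerating founder alleles and selectors computes $P(y)$ exactly in time $2^{O(N)}$. At the other extreme, one can check consistency in polynomial time (Aceto et al., 2004) and output $\min\{p,1-p\}^{2N}$ for consistent data, and $0$ otherwise. This procedure is sound and has gap $O(N)$. On the pedigrees of Theorem 3, no subexponential lower bound improves on that gap by more than a constant factor.

## 6. Genetic Linkage Analysis and One-Way Functions

Many methods, including Markov chain Monte Carlo, do not produce lower bounds. Furthermore, errors in two likelihoods might cancel in their ratio. The curves reported by Geiger et al. (2006), which have the right shape at the wrong height, suggest this possibility. This section treats arbitrary procedures and then proves the converse.

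Let $G'$ consist of $n$ copies of $G_n$, mapping $n^2$ bits to $m=n^2+n$ bits. Define the local function

$$S(\sigma,w,z)=\begin{cases}G'(w)&\text{if }\sigma=0,\\ z&\text{if }\sigma=1,\end{cases}\qquad w\in\{0,1\}^{n^2},\ z\in\{0,1\}^m.$$

This is a simple form of commitment from a generator (cf. Naor, 1991). For uniform $w,z$, membership of the output in the range of $G'$ identifies $\sigma$ with error at most $2^{-n}$. However, polynomial-size circuits cannot distinguish the two cases.

**Theorem 4** *Under Assumption 1 there are $\gamma>0$ and an infinite sequence of regular one-marker pedigrees on which every polynomial-size procedure estimates $\log P(Y)$ to within $N^\gamma$ with probability at most $1/2+o(1)$.*

**Proof.** Apply Theorem 1 to $S$ with $\varepsilon=n^{-4}$. Then $N$ is polynomial in $n$, and $B=\emptyset$ with probability $1-O(n^{-2})$. Put $\lambda=n/12$.

Given $B=\emptyset$ and $\sigma=1$, the data have distribution $\Gamma_\emptyset$. By Markov's inequality, $\log(P(Y)/\Gamma_\emptyset(Y))\le n/12$ with probability $1-o(1)$.

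Given $B=\emptyset$ and $\sigma=0$, the data have a distribution $P_0$ with $P\ge P_0/4$. This distribution satisfies Eq. 3 for the function $G'$, with no failed blocks. Lemma 5 applied to $P_0$ gives $\log(P(Y)/\Gamma_\emptyset(Y))\ge7n/12-2$ with probability $1-o(1)$.

Thus, outside an event of probability $o(1)$, any estimate within $n/5$ of $\log P(Y)$ reveals $\sigma$ when compared with $\log\Gamma_\emptyset(Y)+n/3$. Wiring in samples as in Section 5, we can run this comparison from the string $S(\sigma,w,z)$ alone. Its success probability is therefore at most $1/2+o(1)$. Choose $\gamma$ with $N^\gamma\le n/5$. □

Now add a two-allele disease locus. Fix its allele frequency $q\in(0,1)$ and any penetrances that differ between the two homozygous genotypes. Each member of the last generation has both a marker genotype and an affection status. Let $P_\theta$ be the distribution of the data when the recombination fraction is $\theta$.

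**Theorem 5 (Undetectable linkage)** *Fix $\theta\in(0,1/2)$. Under Assumption 1 there are $\gamma>0$ and an infinite sequence of regular pedigrees with the following properties.*

1. *With probability $1-o(1)$, the LOD score $\log_{10}(P_\theta(Y)/P_{1/2}(Y))$ is at least $N^\gamma$ under $P_\theta$, and at most $-N^\gamma$ under $P_{1/2}$.*
2. *The acceptance probabilities of any polynomial-size test under $P_\theta$ and $P_{1/2}$ differ by $o(1)$.*

**Proof.** The pedigree consists of $n$ unrelated copies of one family. For this family, take the network that Theorem 1 uses for $S$ with $\varepsilon=n^{-4}$, choosing its parameters to serve both loci. Make one change: represent $\sigma$ by $v\oplus a$, where $a,a'$ are new sources and $v$ is a copy node with list $(a,a')$. The outputs remain even functions of the nodes they read.

In BREED, use $e=0$ for $v$ and $e=O(\log n)$ for every other copy node. Choose this $e$, and $\tau=O(\log n)$, so that $(1-\theta)^e$ and the probability of being unsettled are both at most $n^{-2}$ divided by the number of nodes. Since $\theta$ is fixed, the family has polynomial size.

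We first describe the data of one family. In the funnel of a copy node other than $v$, the lineages at the two loci occupy the same gene after $e$ steps with probability at most $(1-\theta)^e$, under either hypothesis. Every couple of a funnel outside its root has one child, so lineages that are apart cannot meet again in the funnel. Their last $d$ selectors then belong to different meioses, and the two choices from the list are independent and uniform. Source values at the two loci are independent as well.

Let $\sigma_1,\sigma_2$ be the values of $\sigma$ at the marker and at the disease locus. By Lemmas 3 and 4, the data of a family are within total variation $O(n^{-2})$ of the following *ideal experiment*. Draw $(\sigma_1,\sigma_2)$. Independently for $j=1,2$, draw uniform $w_j,z_j$ and pass the bits of $S(\sigma_j,w_j,z_j)$ through the channels $W^i$ of locus $j$. Only the joint distribution of $(\sigma_1,\sigma_2)$ depends on the hypothesis.

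Under $P_{1/2}$, node $v$ chooses $a'$ at both loci with probability $1/4$. Under $P_\theta$, the two loci have the same entry gene for $v$ with probability at least $\kappa^2$. Indeed, it suffices that the prescriptions in the proof of Lemma 4 hold at both loci during the first $h+2$ generations of isolation, and each holds with probability $(1-\theta)/2\ge1/4$. Given a common entry gene, both loci choose $a'$ with probability $(1-\theta)/2$. Given different entry genes, they do so with probability $1/4$.

Now $\sigma=1$ exactly when $v$ chooses $a'$ and $a'\ne a$. Hence $\Pr(\sigma_1=\sigma_2=1)$ differs between the hypotheses by at least

$$p(1-p)\,q(1-q)\,(1-2\theta)\,\kappa^2>0.$$

An unbounded decoder recovers each transmitted bit with error at most $\varepsilon$, and therefore recovers $(\sigma_1,\sigma_2)$ with error $o(1)$. The two actual distributions of one family are thus a constant distance apart. By multiplicativity, $\rho(P_\theta,P_{1/2})\le2^{-cn}$ for some $c>0$. Markov's inequality, applied to the square root of the likelihood ratio, shows that the ratio favors the true hypothesis by a factor of $2^{cn}$, except with probability $2^{-cn/2}$. This proves part 1.

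For part 2, replace all $n$ families by ideal experiments, at a cost of $O(1/n)$ in total variation. Then replace each marker string $S(\sigma_1,w_1,z_1)$ by an independent uniform string. By Fact 1 and a hybrid argument, with all other randomness wired in, a polynomial-size test notices this with negligible advantage. The marker data are now independent of the disease data, and neither marginal depends on the recombination fraction. The two hypotheses have therefore become identical. □

The converse holds for all linkage models, with any number of loci and alleles and any pattern of missing data.

**Theorem 6** *If Assumption 1 fails, then every linkage model of description length at most $n$ has a deterministic procedure $L$, of size bounded by a fixed polynomial in $n$, such that $L(y)\le P(y)$ for all $y$ and*

$$\Pr\big(L(Y)\ge(1-1/n)P(Y)\big)\ge1-1/n.$$

**Proof.** For each $n$, choose a model for which the smallest such procedure is largest. It suffices to treat this sequence.

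Write $Y=g(r)$ for a uniform string $r$ of polynomial length $\ell$, which specifies founder alleles, initial selectors, crossovers and observation noise. With the model as advice, $g$ is computable in logarithmic space. A selector is a parity of its initial value and crossover indicators, and an allele is found by following a single lineage.

Let $\varepsilon\in[1/(12n),1/(6n)]$ be a power of two, and let $\ell'$ be the least power of two that is at least $\ell+\log(2/\varepsilon)$. For an affine map $H:\mathbb F_2^\ell\to\mathbb F_2^{\ell'}$ and $1\le j\le\ell'$, let $H_j$ denote its first $j$ output bits. The function

$$(r,H,j)\mapsto(g(r),H,j,H_j(r))$$

is also computable in logarithmic space. After padding its input, Fact 2 gives a polynomial-size inverter with failure probability at most $\varepsilon^2/\ell'$. We may fix its coins.

Let $s(y)=2^\ell P(y)$ be the number of preimages of $y$ under $g$. Let $\pi_j(y)$ be the probability that the inverter succeeds on $(y,H,j,v)$, for uniform $H$ and $v\in\{0,1\}^j$. Success requires $v$ to be the hash of a preimage, so

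$$\pi_j(y)\le s(y)2^{-j}. \tag{5}$$

If $s(y)>0$, choose $j=j(y)$ with $\mu=s(y)2^{-j}\in(\varepsilon/2,\varepsilon]$. Let $\eta(y)$ be the inverter's failure probability given $g(r)=y$ and this value of $j$. Then $E[\eta(Y)]\le\varepsilon^2$, so $\eta(Y)\le\varepsilon$ with probability at least $1-\varepsilon$.

Fix such a $y$. For uniform $H,v$, let $Z$ count the preimages of $y$ that hash to $v$, and let $I$ indicate success. Then $E[ZI]=\mu(1-\eta(y))$, and pairwise independence gives $E[Z(Z-1)]\le\mu^2$. Since $I\ge ZI-Z(Z-1)$,

$$\pi_{j(y)}(y)\ge\mu(1-2\varepsilon). \tag{6}$$

By Hoeffding's inequality and a union bound, some fixed polynomial-size sample of pairs $(H,v)$ gives estimates $\hat\pi_j(y)$ within $\varepsilon^2$ of $\pi_j(y)$, for all $j$ and $y$ simultaneously. Define

$$L(y)=\max_j\,2^{j-\ell}\max\{\hat\pi_j(y)-\varepsilon^2,0\}.$$

Eq. 5 gives $L(y)\le P(y)$ for every $y$. Where Eq. 6 holds, the inequality $2\varepsilon^2\le4\varepsilon\mu$ gives $L(y)\ge(1-6\varepsilon)P(y)$. □

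**Corollary 1** *Assumption 1 is equivalent to the conclusion of each of Theorems 2, 4 and 5.*

**Proof.** It remains to suppose that Assumption 1 fails. Theorem 6 then directly contradicts the conclusions of Theorems 2 and 4. For Theorem 5, take procedures $L_\theta$ and $L_{1/2}$ for the two models, and declare linkage when $L_\theta(Y)>L_{1/2}(Y)$. With probability $1-o(1)$, the bound for the true model is at least half its likelihood. The other bound never exceeds its own likelihood. If part 1 holds, this test is therefore correct with probability $1-o(1)$, contradicting part 2. □

## 7. Discussion

Geiger et al. (2006) found that structured variational bounds were inaccurate for linkage likelihoods. Our results show that a procedure which is efficient and accurate on the typical data of every pedigree would invert all logspace one-way functions, and in particular would factor products of random primes. This holds whatever clusters, approximating family or optimizer it uses. The obstruction is already present with one two-allele marker, where the deterministic constraints are easy to satisfy. Theorem 5 shows that cancellation of errors in the LOD score cannot be relied on in general either.

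The results have three limitations. First, the data are typical but the pedigrees are designed. They involve very large constants and extensive remote inbreeding, so they give no numerical bound for any particular real family. Second, the equivalence is non-uniform: Theorem 6 gives a small procedure for each model, but no efficient way to find it. Third, Theorem 5 requires a fixed positive recombination fraction.

Positive results must therefore restrict the pedigree or exploit richer data. Three cases remain open: loop-free pedigrees with many loci, pedigrees in which every generation is typed, and marker maps so dense that neighboring lineages rarely separate.
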